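\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\bfseries\large Moving--level excursions of positively correlated Gaussian random fields with long range dependence: a proof by overlapping arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leonenko and Ruiz--Medina proved a central limit theorem for the sojourn measure of a spatiotemporal Gaussian random field above a moving level $u(T)\to\infty$, where $T$ is the observation time. The field is stationary, with nonnegative, long range dependent covariance. The level satisfies $u^2(T)=o(\log T)$, and distant correlations are $o(u^{-2}(T))$. A short, self--contained proof of this theorem is given here. It rests on the overlap of two arcs of a circle, and uses no Hermite expansion, no integral identity for the bivariate normal law, and no distribution of distances in convex bodies. The outcome is an explicit mean--square bound, valid for unit--variance Gaussian fields with nonnegative covariance on any finite measure space. It allows $u^2(T)=o(\log T)$ to be relaxed to $u^2(T)\le 2\kappa\log T$, for an explicit $\kappa>0$, when the other assumptions are kept. Two examples and a spherical version are included.
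\end{abstract}

\section{Introduction}

\subsection{Physical motivation}

The volume of the region where a random field exceeds a threshold is known as its sojourn measure, or first Minkowski functional. It describes random media in Statistical Physics \cite{Mecke}, and enters Gaussianity tests for the Cosmic Microwave Background \cite{Marinucci}. A longer observation period gives access to rarer exceedances, so it is natural to raise the threshold as the window grows. Under long range dependence (LRD), and for thresholds that rise slowly enough, the fluctuations of this volume are expected to follow those of the average of the field. This paper gives an elementary explanation of that behavior for Gaussian fields with nonnegative covariance.

\subsection{State of the art}

The replacement of a nonlinear functional of an LRD Gaussian process by its leading Hermite term goes back to \cite{Taqqu} (see also \cite{DM}). Rising levels were studied by Berman for strongly dependent processes \cite{Berman79,Berman92}, and by Ivanov and Leonenko for isotropic fields \cite[Sections 2.7--2.8]{IL}. For integrable covariances, rates of convergence at moving levels are obtained in \cite{Pham} by the Malliavin--Stein method. Fixed transformations of spatiotemporal fields are treated through chaos expansions in \cite{MRV,LR23,LMNP24,LMNP26}.

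The result considered here is the moving--level theorem of Leonenko and Ruiz--Medina \cite[Theorem 4]{LR}, for windows $T^\gamma K\times[0,T]$ with $K$ a convex body. Their proof combines three tools. A Hermite expansion gives a reduction theorem for $T$--dependent transformations. An identity quoted from \cite{CL} writes a bivariate normal tail probability as an integral over the correlation parameter. Finally, the variance is estimated through the density of the distance between two random points of $T^\gamma K$, which is compared with the corresponding density for balls.

\subsection{Our contribution}

We prove Theorem 4 of \cite{LR} at full strength without these three tools. In polar coordinates, two exceedance events become two arcs of equal length, and changing the correlation only slides one arc along the other. This gives the one Gaussian estimate that is needed, with no differentiation or integration in the correlation (Lemma \ref{arcs}). A linear regression replaces the Hermite expansion. The window then enters only through the variance of the integral of the field and the measure of the set of strongly correlated pairs (Theorem \ref{red}). That measure is bounded using the volume of a box (Theorem \ref{main}).

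Several ideas come from earlier work. The comparison of the variance with that of the linear term is used by Berman and in \cite{LR}, and the separate treatment of strong and weak correlations also appears in \cite{LR}. The inequality in Lemma \ref{arcs} is known: it follows from Plackett's identity \cite{Plackett}, and is a bivariate case of the comparison inequality of Li and Shao \cite{LS}. Our derivation extends to positive levels the familiar angle argument for Sheppard's formula \cite{Sheppard}. The polar representation is standard for elliptical pairs (see, e.g., \cite{AFGS}), and correlation is likewise treated as a rotation in \cite{KO}. The contribution is the resulting short proof, together with the explicit bound and the wider range of levels that it yields.

The paper is arranged as follows. Section \ref{s2} contains the arc argument, and Section \ref{s3} the mean--square bound. The proof of the moving--level theorem is completed in Section \ref{s4}, where two examples test its assumptions. Section \ref{s5} deals with the sphere. None of the cited results is used in the proof of Theorem \ref{main}.

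\section{Preliminaries}
\label{s2}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and write $x_+=\max\{x,0\}$. For jointly Gaussian standard variables $X,Y$ with correlation $\rho$, put
\[
\Gamma_u(\rho)=\Cov\left(\I_{X\ge u},\I_{Y\ge u}\right).
\]
Since $Y-\rho X$ is centered and independent of $X$,
\begin{equation}
\Cov\left(\I_{X\ge u},Y\right)=\rho\int_u^\infty x\phi(x)\,dx=\rho\,\phi(u).
\label{regr}
\end{equation}

\begin{lemma}
\label{arcs}
For $u\ge0$ and $0\le\rho\le1$,
\[
0\le\Gamma_u(\rho)\le\frac{\arcsin\rho}{2\pi}\,e^{-u^2/(1+\rho)}
=\phi^2(u)\,e^{u^2\rho/(1+\rho)}\arcsin\rho .
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $(R,\Theta)$ be the polar coordinates of a standard Gaussian vector in the plane. Thus $\Theta$ is uniform and independent of $R$, and $P(R>s)=e^{-s^2/2}$. Writing $\rho=\cos\omega$, with $0\le\omega\le\pi/2$, we may take
\[
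X=R\cos\Theta,\qquad Y=R\cos(\Theta-\omega).
\]
Given $R$, the events $\{X\ge u\}$ and $\{Y\ge u\}$ place $\Theta$ in two arcs, centered at $0$ and at $\omega$, of the same length $\ell=2\arccos(\min\{u/R,1\})$. Since $\ell\le\pi$, their overlap has length $(\ell-\omega)_+$. The value $\omega=\pi/2$ corresponds to independent variables, so
\begin{equation}
\Gamma_u(\rho)=\frac{1}{2\pi}\,\E\left[(\ell-\omega)_+-(\ell-\pi/2)_+\right].
\label{overlap}
\end{equation}
The bracket lies between $0$ and $\pi/2-\omega=\arcsin\rho$. It vanishes unless $\ell>\omega$, that is, unless $R\cos(\omega/2)>u$. This event has probability $e^{-u^2/(1+\rho)}$, because $2\cos^2(\omega/2)=1+\rho$.
\eop

\section{Reduction theorem for sojourn measures}
\label{s3}

Let $(D,\mu)$ be a finite measure space. Let $\{Z(p),\ p\in D\}$ be a jointly measurable, centered Gaussian field with unit variance and covariance $r(p,q)$. Double integrals are taken over $D\times D$ with respect to $\mu\otimes\mu$. Define
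\[
M=\int_D\I_{Z(p)\ge u}\,\mu(dp),\qquad
L=\int_D Z(p)\,\mu(dp),\qquad
\sigma^2=\Var L=\iint r .
\]
Then $\E M=\mu(D)(1-\Phi(u))$. The variable $L$ is centered Gaussian, since it belongs to the closed linear span of the field. For $\sigma>0$, set
\[
\Delta=\E\left(\frac{M-\E M}{\phi(u)\,\sigma}-\frac{L}{\sigma}\right)^2,
\qquad
V(\varepsilon)=(\mu\otimes\mu)\{(p,q):\ r(p,q)>\varepsilon\}.
\]

\begin{theorem}
\label{red}
If $r\ge0$ and $\sigma>0$, then, for all $u\ge0$ and $\varepsilon\ge0$,
\begin{equation}
\Delta\le e^{(1+u^2)\varepsilon}-1+\frac{\pi}{2}\,e^{u^2/2}\,\frac{V(\varepsilon)}{\sigma^2}.
\label{bound}
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}
By (\ref{regr}) and Fubini's theorem, $\Cov(M,L)=\phi(u)\sigma^2$. Expanding the square gives
\begin{equation}
\Delta=\frac{\Var M}{\phi^2(u)\sigma^2}-1
=\frac{1}{\sigma^2}\iint\frac{\Gamma_u(r)}{\phi^2(u)}-1 .
\label{ident}
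\end{equation}
For $0\le\rho\le1$, the Taylor series of the arcsine gives $\arcsin\rho\le\rho+(\pi/2-1)\rho^3\le\rho e^{\rho}$. Also, $\rho/(1+\rho)\le\min\{\rho,1/2\}$. Hence, by Lemma \ref{arcs},
\[
\frac{\Gamma_u(\rho)}{\phi^2(u)}\le\rho\,e^{(1+u^2)\varepsilon}+\frac{\pi}{2}\,e^{u^2/2}\,\I_{\rho>\varepsilon},
\]
where the first term covers $\rho\le\varepsilon$, and the second covers $\rho>\varepsilon$. Substitution in (\ref{ident}) proves (\ref{bound}).
\eop

\section{Spatiotemporal sojourn measures above a moving level}
\label{s4}

Let $K\subset\mathbb{R}^d$ be a convex body with volume $|K|$, and let $\gamma\ge0$. We take $D=T^\gamma K\times[0,T]$, with Lebesgue measure, and $u=u(T)$. The quantities of Section \ref{s3} are now denoted by $M_T$, $L_T$, $\sigma_T$, $\Delta_T$ and $V_T$. All limits refer to $T\to\infty$.

\medskip

\noindent\textbf{Condition A1}. The field $Z(x,t)$, $x\in\mathbb{R}^d$, $t\in\mathbb{R}$, is measurable, mean--square continuous, centered and Gaussian, with
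\[
\E[Z(x,t)Z(y,s)]=C(\|x-y\|,|t-s|)\ge0,\qquad C(0,0)=1.
\]

\noindent\textbf{Condition A2}. For some $\delta_1,\delta_2\in(0,1)$,
\[
a_T:=\frac{\sigma_T^2}{T^{1+\delta_1}\,T^{\gamma d(1+\delta_2)}}\to\infty .
\]

\noindent\textbf{Condition A3}. We have $u(T)\to\infty$ and $u^2(T)\,\varepsilon_T\to0$, where, for some $\beta_1\in(0,\delta_1)$ and $\beta_2\in(0,\delta_2)$,
\[
\varepsilon_T=\sup\left\{C(z,\tau):\ \tau\ge T^{\beta_1}\ \mbox{or}\ z\ge T^{\gamma\beta_2}\right\}.
\]

Put $\kappa=(\delta_1-\beta_1)+\gamma d(\delta_2-\beta_2)>0$.

\begin{theorem}
\label{main}
Assume \textbf{Conditions A1--A3}. Suppose that $u^2(T)=o(\log T)$ or, more generally, that $u^2(T)\le2\kappa\log T$ for all large $T$. Then the difference between
\[
\frac{M_T-|K|T^{1+\gamma d}\,(1-\Phi(u(T)))}{\phi(u(T))\,\sigma_T}
\qquad\mbox{and}\qquad
\frac{1}{\sigma_T}\int_0^T\!\!\int_{T^\gamma K}Z(x,t)\,dx\,dt
\]
tends to zero in mean square. The second variable is standard normal, so the first converges in distribution to $\mathcal{N}(0,1)$.
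\end{theorem}

\noindent\textbf{Proof.}
If the correlation between $Z(x,t)$ and $Z(y,s)$ exceeds $\varepsilon_T$, then $|t-s|<T^{\beta_1}$ and $\|x-y\|<T^{\gamma\beta_2}$. For each $(x,t)$, this confines $(y,s)$ to a box. Therefore
\[
V_T(\varepsilon_T)\le|K|T^{1+\gamma d}\cdot2T^{\beta_1}\left(2T^{\gamma\beta_2}\right)^d .
\]
For large $T$, Theorem \ref{red} now gives
\[
\Delta_T\le\left(e^{(1+u^2(T))\varepsilon_T}-1\right)
+\frac{2^d\pi|K|}{a_T}\;e^{u^2(T)/2}\,T^{-\kappa}.
\]
The first term tends to zero by \textbf{Condition A3}. The second does so by \textbf{Condition A2}, since $e^{u^2(T)/2}\le T^\kappa$.
\eop

\begin{remark}
\normalfont
Theorem \ref{main} contains Theorem 4 of \cite{LR}. Condition A1 is Condition 1 there. Condition A2 is their Condition 4(ii) for $m=1$, and follows from that condition for any other $m$, because $C^m\le C$. Their level tends to infinity, and their Condition 6 supplies the rest of Condition A3, together with $u^2(T)=o(\log T)$. The normalizations also agree. If $\psi_T$ is the density of the distance between two independent uniform points of $T^\gamma K$, then, by the definition of $\psi_T$,
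\[
\sigma_T^2=2|K|^2T^{1+2\gamma d}\int_0^T\left(1-\frac{\tau}{T}\right)\int_0^\infty C(z,\tau)\psi_T(z)\,dz\,d\tau .
\]
The proof above uses only that $K$ is measurable with $0<|K|<\infty$.
\end{remark}

\begin{remark}
\label{fixed}
\normalfont
The same count of pairs recovers Theorems 1 and 2 of \cite{LR}, on fixed transformations, by a standard argument. Assume Condition A1, and let $C(z,\tau)\to0$ as $\max\{z,\tau\}\to\infty$. Then $V_T(\varepsilon)=O(T^{1+\gamma d})$ for each fixed $\varepsilon>0$. Let $G$ have Hermite rank $m$, with $v=\Var G(X)<\infty$. By orthogonality, the Hermite terms of $\int_DG(Z)\,d\mu$ of order greater than $m$ have total variance at most
\begin{equation}
v\iint r^{m+1}\le v\left(\varepsilon\iint r^m+V_T(\varepsilon)\right).
\label{fixedG}
\end{equation}
Suppose that $T^{-1-\gamma d}\iint r^m\to\infty$, as Condition 4(ii) of \cite{LR} ensures. Letting $T\to\infty$, and then $\varepsilon\to0$, shows that this variance is $o(\iint r^m)$. It is thus negligible against the variance of the term of order $m$.
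\end{remark}

\subsection{Examples}

The following examples show that neither restriction on the growth of the level can be omitted from the mean--square statement of Theorem \ref{main}. In both, $\gamma>0$ and $u=u(T)\to\infty$, and $c$ denotes positive constants independent of $T$. Both covariances are mixtures of Gaussian kernels, hence positive definite.

\subsubsection{Example 1: power decay}

Consider
\[
C(z,\tau)=(1+z^2)^{-a/2}(1+\tau^2)^{-b/2},\qquad 0<a<d,\quad 0<b<1,
\]
and put $\kappa_0=1-b+\gamma(d-a)$. Then $\sigma_T^2$ is of exact order $T^{1+\gamma d+\kappa_0}$. The upper bound follows by integrating $C$ over all lags occurring in the window, and the lower bound from $C\ge cT^{-b-\gamma a}$ at those lags. Thus Condition A2 holds for all $\delta_1<1-b$ and $\delta_2<1-a/d$. Moreover, $\varepsilon_T$ decays as a power of $T$ for all $\beta_1,\beta_2>0$. Since $\kappa$ can be taken arbitrarily close to $\kappa_0$,
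\[
\Delta_T\to0\qquad\mbox{if}\qquad\limsup\frac{u^2(T)}{\log T}<2\kappa_0 .
\]

In the other direction, $1-C(z,\tau)\le(az^2+b\tau^2)/2$. Hence, for large $T$, the pairs with $\omega=\arccos r\le1/u$ have measure at least $cT^{1+\gamma d}u^{-d-1}$. For such a pair, the bracket in (\ref{overlap}) is at least $1/u$ on the event $\{\ell>2/u\}$, whose probability is
\[
\exp\left(-\frac{u^2}{2\cos^2(1/u)}\right)\ge c\,e^{-u^2/2}.
\]
All other pairs contribute nonnegative amounts to the integral in (\ref{ident}). Thus $1+\Delta_T\ge c\,u^{-d-2}e^{u^2/2}T^{-\kappa_0}$, and
\[
\Delta_T\to\infty\qquad\mbox{if}\qquad\liminf\frac{u^2(T)}{\log T}>2\kappa_0 .
\]
For mean--square convergence, the factor $2$ in Theorem \ref{main} therefore cannot be increased.

\subsubsection{Example 2: logarithmic decay}

Let $C(z,\tau)=1/\log(e+z^2+\tau^2)$. Then $r\ge c/\log T$ throughout the window, so Condition A2 holds. Also, $\varepsilon_T=O(1/\log T)$. By Theorem \ref{main}, $\Delta_T\to0$ whenever $u^2(T)=o(\log T)$.

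Conversely, the bracket in (\ref{overlap}) equals $\int_\omega^{\pi/2}\I_{\ell>s}\,ds$. Taking expectations recovers the classical identity in angular form, and gives
\[
\frac{\Gamma_u(\rho)}{\phi^2(u)}
=\int_\omega^{\pi/2}\exp\left(\frac{u^2\cos s}{1+\cos s}\right)ds
\ge\int_\omega^{\pi/2}\left(1+\frac{u^2\cos s}{2}\right)ds
\ge\rho+\frac{u^2\rho^2}{4}.
\]
From (\ref{ident}), $\Delta_T\ge c\,u^2/\log T$. In this example, then, $\Delta_T\to0$ if and only if $u^2(T)=o(\log T)$. In particular, boundedness of $u^2(T)\varepsilon_T$ would not suffice in Condition A3.

The example also shows why the estimate of Remark \ref{fixed} cannot replace Lemma \ref{arcs}. For $G(x)=\I_{x\ge u}$, the left side of (\ref{fixedG}), divided by $\phi^2(u)\sigma_T^2$, is at least $c\,e^{u^2/2}/(u\log T)$. This diverges for the admissible level $u^2(T)=\sqrt{\log T}$.

\section{Sojourn measures of fields restricted to the sphere}
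\label{s5}

Let $\mathbb{S}_{d-1}$ be the unit sphere of $\mathbb{R}^d$, $d\ge2$, with surface area $|\mathbb{S}_{d-1}|$. We now take $D=\mathbb{S}_{d-1}\times[0,T]$, with the product of surface measure and Lebesgue measure, and define $M_T$, $\sigma_T$, $\Delta_T$ and $V_T$ accordingly.

\medskip

\noindent\textbf{Condition S}. For some $0<\beta<\delta<1$, we have $\sigma_T^2/T^{1+\delta}\to\infty$ and $(1+u^2(T))\,\eta_T\to0$, where
\[
\eta_T=\sup\{C(z,\tau):\ 0\le z\le2,\ \tau\ge T^\beta\}.
\]

\begin{theorem}
\label{sph}
Assume \textbf{Conditions A1 and S}. If $u(T)\ge0$ and $u^2(T)\le2(\delta-\beta)\log T$ for all large $T$, then $\Delta_T\to0$, and
\[
\frac{M_T-T|\mathbb{S}_{d-1}|\,(1-\Phi(u(T)))}{\phi(u(T))\,\sigma_T}
\]
converges in distribution to $\mathcal{N}(0,1)$.
\end{theorem}

\noindent\textbf{Proof.}
A correlation larger than $\eta_T$ requires a time lag smaller than $T^\beta$. Hence $V_T(\eta_T)\le2|\mathbb{S}_{d-1}|^2T^{1+\beta}$. For large $T$, Theorem \ref{red} yields
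\[
\Delta_T\le e^{(1+u^2(T))\eta_T}-1+\pi|\mathbb{S}_{d-1}|^2\,\frac{T^{1+\delta}}{\sigma_T^2},
\]
which tends to zero.
\eop

\begin{remark}
\normalfont
Under Condition A1, a constant level $u\ge0$ gives Theorem 5 of \cite{LR}. Theorem 6 of \cite{LR}, where $u(T)\to\infty$, imposes the decay of the covariance only at the lag $\tau=T^\beta$. Condition S imposes it for all $\tau\ge T^\beta$. The former implies the latter if $u$ is nondecreasing (apply it at time $\tau^{1/\beta}\ge T$), or if $C$ is nonincreasing in $\tau$. Theorem \ref{sph} recovers that result in both cases. No claim is made under the single--lag assumption alone.
\end{remark}

\end{document}
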